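# Convergence Rates of Diffusion Networks with Periodic Restart: A Generic Gain over Monotone Cooling and the Optimal Rate for Two Wells

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks what a diffusion network gains when its temperature may rise again. We treat the analog network on $\mathbb R^r$, for Morse energies with quadratic growth and several wells. The temperature is bounded, and its schedule may depend on the energy and on the running time $t$. The error is the probability of ending outside the basin of the global minimizer. For nonincreasing schedules it is at least $t^{-\alpha_0-o(1)}$, where $\alpha_0$ is Catoni's exponent. We prove that for an open and dense set of energies, in every dimension, periodic restart attains a strictly larger exponent. No schedule does better than a power of $t$. For energies with two minima and one saddle, we find the optimal exponent over all schedules and show that periodic restart approaches it. Examples show that it can equal $\alpha_0$ or be arbitrarily larger.

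**Key words:** Global optimization, Diffusion network, Simulated annealing, Periodic restart, Rate of convergence

## 1. Introduction

This work is concerned with the effect of reheating on the rate of convergence of a diffusion network. The network of Wong (1991) minimizes an energy $\mathcal E$ by running, at the nodes $\beta=1,\dots,r$,

$$dv_\beta=\Big[-f(v_\beta)\frac{\partial\mathcal E}{\partial v_\beta}+T(s)f'(v_\beta)\Big]ds+\sqrt{2T(s)f(v_\beta)}\,dw_\beta. \tag{1.1}$$

Here $T$ is the temperature and $f$ is determined by the activation function. Yin et al. (2000) and Yin and Kelly (2002) studied a digital version whose temperature is reset periodically. Assuming convergence to the global minimizer, the latter paper obtains a mean-square error of order $1/\ln t$. It fixes the restart index in its analysis, so restart has no influence on that rate. Nevertheless, its segmentation experiment converged faster with decreasing steps and restart, and it ends by asking how the rate can be improved.

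If the running time $t$ is known, the local fluctuations can be removed by turning off the noise near the end. What remains is the probability of being in a wrong well. For logarithmic cooling, convergence was studied by Chiang et al. (1987), Hajek (1988) and Holley et al. (1989). Error rates for diffusions were obtained by Márquez (1997), Tang and Zhou (2021), and Wang and Zhu (2026). The closest work is that of Catoni (1992) and Trouvé (1996). On a finite state space, they showed that the best nonincreasing schedule has an error of order $t^{-\alpha_0}$, where $\alpha_0$ is the least ratio of the excess energy of a well to its depth.

Hajek and Sasaki (1989) and Strenski and Kirkpatrick (1991) questioned the use of monotone schedules on finite examples. Kontoyiannis and Meyn (2026) study restarted Langevin diffusions under a different criterion. Engquist et al. (2022) obtain algebraic rates by letting the noise depend on the current energy value. Here the temperature depends on time alone.

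We work with (1.1) on $\mathbb R^r$, for Morse energies with quadratic growth and several wells. Schedules are bounded and may depend on $\mathcal E$ and $t$. We prove the following.

1. Catoni's bound holds for nonincreasing schedules, and no schedule of any kind is faster than a power of $t$ (Theorem 3.4).
2. For an open and dense set of energies, periodic restart has an exponent strictly larger than $\alpha_0$ (Theorem 3.10). Thus monotone cooling is generically not optimal, even at the level of exponents.
3. If there are two minima and one saddle, the optimal error over all schedules is $t^{1-R+o(1)}$. Here $R$ is the largest ratio between the costs of leaving the two wells during one burst of heat (Theorem 3.11).

The last two statements are the main results. The mechanism behind them comes from physics. Temperature oscillations can transport particles (Reimann et al., 1996), and the response of an escape rate to weak modulation is a Fourier integral along the escape path (Smelyanskiy et al., 1997). We use this response to favor the exit from one chosen well.

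The paper proceeds as follows. Section 2 gives the formulation, with $f\equiv1$. Section 3 proves the results. Section 4 treats other positive $f$ and relates the results to the digital recursion. Section 5 contains examples, and Section 6 states what is left open. Throughout, $c$ and $K$ are positive constants that may change from line to line and depend neither on $t$ nor on the schedule.

## 2. Formulation

Consider

$$dv(s)=-\nabla\mathcal E(v(s))\,ds+\sqrt{2T(s)}\,dw(s) \tag{2.1}$$

under the following assumptions.

**(A1)** The energy $\mathcal E\in C^\infty(\mathbb R^r)$ is such that

- (a) its Hessian is bounded, and $v\cdot\nabla\mathcal E(v)\ge c|v|^2-K$;
- (b) its critical points are nondegenerate;
- (c) it has $n\ge2$ local minimizers $z_1,\dots,z_n$, whose values satisfy $0=\mathcal E_1<\mathcal E_j$ for $j\ge2$.

**(A2)** A number $\bar T>0$ is fixed, and $v(0)$ has density proportional to $e^{-\mathcal E/\bar T}$. A *schedule* is a measurable function $T:[0,t]\to[0,\bar T]$, extended by zero after time $t$.

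By Itô's formula, each moment of $v(s)$ is bounded uniformly in $s$ and in the schedule. Write $\ell=\ln t$. Let $\varphi_s$ be the flow of $-\nabla\mathcal E$, and call its trajectories *orbits*. Let $B_j$ be the basin of $z_j$. The complement of $\bigcup_jB_j$ has Lebesgue measure zero.

The *error* of a schedule is $P(v(t)\notin B_1)$. Its infimum over all schedules is denoted by $e^*(t)$, and its infimum over nonincreasing schedules by $e^\downarrow(t)$. Let $H_{ij}$ be the infimum of $\max\mathcal E$ over the paths joining $z_i$ to $z_j$, and put

$$\alpha_0=\min_{j\ge2}\frac{\mathcal E_j}{H_{j1}-\mathcal E_j}. \tag{2.2}$$

Let $\theta\ge0$ be bounded and measurable. Its *mass* on an interval $I$ is $\theta(I)=\int_I\theta$. We call $\theta$ *$M$-cold after $s$* if $\theta([s+k,s+k+1])\le M$ for $k=0,1,\dots$, and simply $M$-cold when $s=0$. A *controlled path* and its *cost* are defined by

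$$\dot\phi=-\nabla\mathcal E(\phi)+\theta p,\qquad J=\frac14\int\theta|p|^2ds.$$

When a schedule is given, we take $\theta=\ell T$.

A *burst* is such a function $\theta$ on an interval $[0,N]$, with positive mass. Let $c_{ij}(\theta)$ be the infimum of the costs of controlled paths on $[0,N]$ from $z_i$ to $\overline{B_j}$.

A *restart schedule* is specified by a burst $\theta$ and numbers $b_1\ge\dots\ge b_q>0$. It starts with a pause, at zero temperature, of length $\ell^2$. Then come $\nu$ periods, where $\nu$ is the largest multiple of $q$ that fits in $[0,t]$. Each period applies the temperature $b\,\theta(\cdot)/\ln\nu$ for time $N$ and then pauses for time $\ell^2$. The amplitude $b$ takes the values $b_1,\dots,b_q$ on $q$ consecutive blocks of equal length. Any remaining time is spent at zero temperature.

REMARK 2.1. As in Yin and Kelly (2002), a restart resets the temperature and leaves the state alone. We allow any temperature profile within a period, whereas that paper uses a logarithmic one.

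## 3. Rates of convergence

### 3.1. PRELIMINARY ESTIMATES

Let $I=[s_0,s_1]$ have length at most $L$. By the Gronwall and Cauchy–Schwarz inequalities, a controlled path of cost $J$ satisfies

$$\sup_{s\in I}|\phi(s)-\varphi_{s-s_0}(\phi(s_0))|\le K_L\sqrt{\theta(I)J}. \tag{3.1}$$

The next lemma uses the feedback coupling of Arnaudon et al. (2006).

LEMMA 3.1. *Let $\phi$ be a controlled path of cost $J$ on $I$, and let $\theta(I)>0$. Any points $x$ and $y$ can be joined on $I$ by a controlled path whose cost $J'$ satisfies*

$$\sqrt{J'}\le\sqrt J+K_L\,\theta(I)^{-1/2}\big(|x-\phi(s_0)|+|y-\phi(s_1)|\big).$$

*Proof.* Start a path $\psi$ at $x$. Use the control $p-\lambda(\psi-\phi)/|\psi-\phi|$ until $\psi$ meets $\phi$, and $p$ afterwards. Before they meet,

$$\frac d{ds}|\psi-\phi|\le K|\psi-\phi|-\lambda\theta.$$

So they meet in $I$ if $\lambda\theta(I)=e^{KL}|x-\phi(s_0)|$. The square root of the cost grows by at most $\lambda\sqrt{\theta(I)}/2$. The same construction in reversed time moves the final point. □

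In particular, each $c_{ij}(\theta)$ is finite, and it is unchanged if $\overline{B_j}$ is replaced by $B_j$.

LEMMA 3.2. *Fix $L,M,J_0,\eta,\epsilon>0$. For large $t$, the following statements hold for every schedule, every interval $I$ of length at most $L$, and every value of $v(s_0)$.*

(a) *Let $\theta(I)\le M$ and $0\le J\le J_0$. With probability at least $1-t^{\epsilon-J}$, the process stays on $I$ within $\eta$ of some controlled path from $v(s_0)$ of cost at most $J$.*

(b) *Given a controlled path from $v(s_0)$ of cost $J$, the process stays on $I$ within $\eta$ of it with probability at least $ct^{-J}$, where $c$ does not depend on $J$.*

*Proof.* The noise in (2.1) equals $\sqrt2\,\tilde w(A_s)$, where $A_s=\int_{s_0}^sT$ and $\tilde w$ is a Brownian motion. The solution is a Lipschitz function of the noise in the supremum norm, with a constant depending only on $L$. Controls of cost $J$ correspond to shifts $h$ of $\tilde w$ with $\frac12\int|\dot h|^2=\ell J$.

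Part (a) is therefore Schilder's theorem for $\tilde w$ on $[0,M/\ell]$, rescaled to $[0,M]$; see Freidlin and Wentzell (1998, Chapter 3). For (b), the Cameron–Martin formula and symmetry give

$$P(\|\tilde w-h\|\le\eta')\ge e^{-\ell J}P(\|\tilde w\|\le\eta'),$$

where the supremum norm is taken over $[0,L\bar T]$. □

LEMMA 3.3. *There are $\kappa,\delta>0$ and balls $O_j$ centered at $z_j$ with the following properties.*

(a) *If a burst $\theta$ is $M$-cold, then $c_{ij}(\theta)\ge\kappa/M$ for $i\ne j$.*

(b) *If $t$ is large, $\ell T$ is $\delta$-cold after $s$, and $v(s)\in O_j$, then $v(t)\in B_j$ with probability at least $1/2$.*

*Proof.* The map $\varphi_1$ sends a small closed ball $O_j$ into its interior. Hence there is $\xi>0$ with this property: a path that starts in $O_j$, and whose integrated forcing stays below $\xi$ for one unit of time, remains in $B_j$ and ends in $O_j$. Leaving the basin thus requires $\int\theta|p|\ge\xi$ on some unit interval. This gives $4MJ\ge\xi^2$ and proves (a).

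In (b), the noise reaches $\xi$ on a given unit interval with probability at most $Ke^{-c\ell/\delta}$. This is less than $t^{-2}$ for small $\delta$. Sum over the intervals. □

### 3.2. ERROR BOUNDS

Part (b) of the next theorem is the diffusion counterpart of the bound of Catoni (1992). We need it as the benchmark for restart.

THEOREM 3.4. *Under* (A1) *and* (A2), *as $t\to\infty$,*

$$\text{(a) }\ e^*(t)\ge t^{-K},\qquad\qquad\text{(b) }\ e^\downarrow(t)\ge t^{-\alpha_0-o(1)}.$$

*Proof.* (a) Given $M$, let $k_M\ge0$ be the least integer after which $\ell T$ is $M$-cold. For every ball $U$ centered at $z_2$,

$$P(v(k_M)\in U)\ge c\,t^{-K_0/M}, \tag{3.2}$$

where $K_0$ depends on neither $M$ nor $U$. If $k_M=0$, this follows from (A2). Otherwise $[k_M-1,k_M]$ has mass greater than $M$, and $v(k_M-1)$ lies in a fixed ball with probability at least $1/2$. Lemma 3.1 joins each point of that ball to $z_2$ at cost at most $K_0/M$, and Lemma 3.2(b) gives (3.2). Now take $M=\delta$ and apply Lemma 3.3(b).

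(b) Since the complement of $B_1$ is closed, approximation reduces the claim to nonincreasing step functions $T$. Let $j$ attain (2.2), and put $D=H_{j1}-\mathcal E_j$. Let $\Omega$ be the component of $\{\mathcal E<H_{j1}\}$ containing $z_j$. Every minimizer $z_k\in\Omega$ has $H_{k1}=H_{j1}$, so the choice of $j$ implies $\mathcal E\ge\mathcal E_j$ on $\Omega$.

Fix a small $\eta>0$. Choose $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\Omega\cap\{\mathcal E\le H_{j1}-\eta\}$. Put

$$T_0=\frac{D-\eta}{(1+\eta)\ell},\qquad T_1=\frac\delta\ell,\qquad s_i=\inf\{s:T(s)\le T_i\},$$

decreasing $\delta$ if necessary so that $T_1<T_0$.

Let $\mu_s$ be the density of $v(s)$. At constant temperature it evolves by a positive $L^1$ contraction with generator $\mathcal L_T\mu=\nabla\cdot(T\nabla\mu+\mu\nabla\mathcal E)$. The function $e^{-\mathcal E/T}$ is invariant, and it decreases when $T$ drops. Hence $\mu_{s_0}\ge c_0e^{-\mathcal E/T_0}$, where $c_0$ is the normalizing constant in (A2).

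For $T\le T_0$, define

$$\psi_T=c_0e^{-\mathcal E_j/T_0}\,\zeta\,e^{-(\mathcal E-\mathcal E_j)/T}.$$

Then $\psi_{T_0}\le\mu_{s_0}$, and $\psi_T$ also decreases when $T$ drops. The function $\mathcal L_T\psi_T$ vanishes off the support of $\nabla\zeta$, and

$$\|\mathcal L_T\psi_T\|_1\le Ke^{-\mathcal E_j/T_0}e^{-(D-\eta)/T_0}=Ke^{-\mathcal E_j/T_0}t^{-1-\eta}.$$

By Duhamel's formula, $\int(\psi_{T(s)}-\mu_s)_+$ grows at most at this rate on $[s_0,s_1]$. Consequently,

$$P(v(s_1)\in O_j)\ge\int_{O_j}\psi_{T_1}-Ke^{-\mathcal E_j/T_0}t^{-\eta}\ge c\,\ell^{-r/2}e^{-\mathcal E_j/T_0}.$$

Apply Lemma 3.3(b), and let $\eta\to0$. □

### 3.3. PERIODIC RESTART

#### 3.3.1. *Reduction to a finite chain*

Let $0<c_{ij}<\infty$ for $i\ne j$. For $V\in\mathbb R^n$ and $i\ne j$, define

$$\Gamma_{ij}=\min_{i=i_0,\dots,i_k=j}\ \max_{l<k}\,(V_{i_l}+c_{i_li_{l+1}}),$$

the minimum being over sequences of distinct indices. Call $V$ a *potential* for $(c_{ij})$ if $\Gamma$ is symmetric. If $V$ has a unique minimizer $i_*$, put

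$$\alpha(V)=\min_{j\ne i_*}\frac{V_j-V_{i_*}}{\Gamma_{ji_*}-V_j}.$$

We use the following result of Catoni (1999); see also Trouvé (1996) and Cot and Catoni (1998).

PROPOSITION 3.5. *Let $P_b$ be stochastic matrices with $-b\ln P_b(i,j)\to c_{ij}$ as $b\to0$, for $i\ne j$. Let $V$ be a potential with a unique minimizer $i_*$, and let $\alpha<\alpha(V)$. There are $b_1\ge\dots\ge b_q>0$ with the following property. For large multiples $\nu$ of $q$, the chain that makes $\nu/q$ steps with each $P_{b_l/\ln\nu}$ in turn ends at $i_*$ with probability at least $1-\nu^{-\alpha}$, from every initial state.*

To apply it, we must exclude long delays near saddles.

LEMMA 3.6. *There is $c>0$ such that, for large $G$, the set*

$$Z_G=\{x:\ |x|\le G,\ \min_j|\varphi_G(x)-z_j|>e^{-cG}\}$$

*has Lebesgue measure at most $e^{-cG}$.*

*Proof.* Orbits converge exponentially once they enter $\bigcup_jO_j$, so it suffices to consider those that avoid this set until time $G/2$. Surround each remaining critical point by two small concentric balls. A visit begins on entering the inner ball and ends on leaving the outer one.

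An orbit from $\{|x|\le G\}$ enters a fixed compact set in time $O(\ln G)$. There, until it reaches $\bigcup_jO_j$, it loses energy at a rate bounded below outside the inner balls. Each completed visit loses a fixed amount. So the number of visits is bounded, and the time outside visits is $O(\ln G)$.

Fix $\Lambda>0$. For small $c'$, some visit begins at a time $s$ and lasts at least $\Lambda s+c'G$. Otherwise induction over the visits would bound the total time by less than $G/2$.

By hyperbolicity, the points whose orbits stay in an outer ball for time $\tau$ form a set of measure at most $Ke^{-c_1\tau}$. The flow over time $s$ changes volume by a factor at most $e^{K_1s}$. Take $c_1\Lambda>K_1+1$, round $s$ up to an integer, and sum over $s$. □

THEOREM 3.7. *Assume* (A1) *and* (A2). *Let $\theta$ be a burst, and let $V$ be a potential for $(c_{ij}(\theta))$ with a unique minimizer $i_*$. For every $\alpha<\alpha(V)$, some restart schedule with burst $\theta$ satisfies $P(v(t)\notin B_{i_*})\le t^{-\alpha}$ for all large $t$.*

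*Proof.* Let $P_b(i,j)$ be the probability that (2.1), started at $z_i$ with temperature $b\theta$, is in $B_j$ at time $N$. Lemmas 3.1 and 3.2 give $-b\ln P_b(i,j)\to c_{ij}(\theta)$.

We record two properties of one burst. First, the density satisfies

$$\frac d{ds}\|\mu\|_2^2\le-2b\theta\|\nabla\mu\|_2^2+K\|\mu\|_2^2.$$

Nash's inequality, $\|\nabla\mu\|_2^2\ge c\|\mu\|_2^{2+4/r}$ for probability densities, yields $\|\mu_N\|_2^2\le Kb^{-r/2}$ from any initial point. In particular, $P_b$ is stochastic.

Second, the laws at time $N$ from two points $x$ and $x'$ differ in total variation by at most $K|x-x'|/\sqrt b$. Indeed, the forward feedback of Lemma 3.1 makes two copies with the same noise meet. By Girsanov's theorem its relative entropy is at most $K|x-x'|^2/b$, and Pinsker's inequality applies.

Now $b$ is of order $1/\ell$, and each pause has length $G=\ell^2$. Consider a period that starts near a minimizer. By the first property, Lemma 3.6 and the Gaussian tail bound, it ends within $e^{-c\ell^2}$ of a minimizer, except with probability $e^{-c\ell^2}$. By (A2), the same is true of the initial pause.

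By the second property, the basin labels at the ends of the periods can then be coupled with the finite chain. The total failure probability is at most $te^{-c\ell^2}$. Since $\nu=t^{1-o(1)}$, Proposition 3.5 completes the proof. □

REMARK 3.8. The exponents also describe the mean-square error considered by Yin and Kelly (2002). Every schedule satisfies $E|v(t)-z_1|^2\ge cP(v(t)\notin B_1)$. If $i_*=1$, the last proof, the moment bounds and Hölder's inequality give $E|v(t)-z_1|^2\le t^{-\alpha+o(1)}$.

#### 3.3.2. *A generic gain*

We begin with two nondegeneracy conditions.

**(G1)** The critical values are distinct. At each saddle of index one, both branches of the unstable manifold converge to local minimizers.

**(G2)** The minimum in (2.2) is attained at only one index $j_*$.

Components of the sublevel sets of $\mathcal E$ appear at minima and merge at saddles of index one. For each saddle where two components merge, join the minimizers at the ends of its two branches by an edge. These edges form a spanning tree, and $H_{ij}$ is the height of the highest saddle on the tree path from $i$ to $j$.

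For a directed edge $(i,j)$, let $\gamma_{ij}$ be the solution of $\dot\gamma=\nabla\mathcal E(\gamma)$ that climbs from $z_i$ to the saddle of that edge. Define

$$\chi_{ij}(\omega)=\Big|\int_{\mathbb R}|\dot\gamma_{ij}(s)|^2e^{\mathrm i\omega s}ds\Big|.$$

Note that $\chi_{ij}(0)=H_{ij}-\mathcal E_i$.

For $0<a<1/2$, let $\theta_{a,N}(s)=1+a\cos\omega s$ on $[0,N]$. Let $c_{ij}^a$ be the decreasing limit of $c_{ij}(\theta_{a,N})$ as $N\to\infty$.

LEMMA 3.9. *Assume* (A1) *and* (G1), *and fix $\omega>0$. If $(i,j)$ is a directed edge, then*

$$c_{ij}^a=H_{ij}-\mathcal E_i-a\chi_{ij}(\omega)+o(a)\qquad\text{as }a\to0. \tag{3.3}$$

*For every other pair $i\ne j$, $\liminf_{a\to0}c_{ij}^a>H_{ij}-\mathcal E_i$.*

*Proof.* A translate of $\gamma_{ij}$ has cost $\int|\dot\gamma_{ij}|^2/(1+a\cos\omega s)\,ds$. For the best phase this equals $H_{ij}-\mathcal E_i-a\chi_{ij}(\omega)+O(a^2)$. By Lemma 3.1, a long segment of it can be attached to $z_i$ and to the saddle at arbitrarily small cost. This proves the upper bound in (3.3).

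For the lower bounds, take $a_k\to0$ and paths $\phi_k$ from $z_i$ to $B_j$ of cost at most $c_{ij}^{a_k}+a_k^2$. Extend them to $\mathbb R$ as orbits. Put

$$g_k=\tfrac12\big(\dot\phi_k+\nabla\mathcal E(\phi_k)\big),\qquad J_k=\int|g_k|^2.$$

The cost of $\phi_k$ is at least $J_k/(1+a_k)$. It is also at least

$$J_k-a_k\int|g_k|^2\cos\omega s\,ds. \tag{3.4}$$

For every time $s'$,

$$J_k=\mathcal E(\phi_k(s'))-\mathcal E_i+\frac14\int_{-\infty}^{s'}|\dot\phi_k-\nabla\mathcal E(\phi_k)|^2+\int_{s'}^\infty|g_k|^2. \tag{3.5}$$

Hence $J_k\ge H_{ij}-\mathcal E_i$. Suppose that $J_k\to H_{ij}-\mathcal E_i$. This holds for an edge by the upper bound, and it would hold along a subsequence if the last assertion of the lemma failed.

By (3.5), $\max\mathcal E(\phi_k)\to H_{ij}$. Let $z$ be the unique critical point of that height. There are times $s_k$ with $\phi_k(s_k)\to z$, since otherwise $\varphi_1$ would push some of the paths entirely below $H_{ij}$. At $s'=s_k$, both integrals in (3.5) tend to zero.

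Thus the part after $s_k$, and the reversed part before $s_k$, are both orbits up to a forcing that tends to zero in $L^2$. Center either part at its first exit from a small ball about $z$. Along a subsequence it converges locally uniformly to an orbit that stays in the ball at all negative times. This orbit is a branch of the unstable manifold, so by (G1) it converges to a minimizer. The forced path cannot escape from the well of that minimizer, because its energy rises by at most a quarter of the squared $L^2$ norm of the forcing.

It follows that $z_i$ and $z_j$ are the ends of the two branches at $z$, so $(i,j)$ is an edge. Moreover, after translation, $g_k\to\dot\gamma_{ij}$ locally in $L^2$. The norms converge as well, so the convergence holds in $L^2(\mathbb R)$. The integral in (3.4) is therefore at most $\chi_{ij}(\omega)+o(1)$. □

Let $e_*$ be the directed edge that leaves $j_*$ on the tree path to $1$. The last condition asks for a frequency to which this edge responds more strongly than the others.

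**(G3)** For some $\omega>0$, $\chi_{e_*}(\omega)>2\sum_{e\ne e_*}\chi_e(\omega)$, the sum being over directed edges.

THEOREM 3.10. *Assume* (A1) *and* (A2).

(a) *Under* (G1)–(G3), *there are $\alpha>\alpha_0$ and a restart schedule whose error is at most $t^{-\alpha}$ for all large $t$.*

(b) *Among the energies satisfying* (A1), *conditions* (G1)–(G3) *define a set that is open for the uniform $C^2$ distance. For every $m$, each such energy can be moved into this set by a compactly supported perturbation of arbitrarily small $C^m$ norm.*

*Proof.* (a) Take $a$ small, and $N$ so large that each $c_{ij}=c_{ij}(\theta_{a,N})$ is within $a^2$ of $c_{ij}^a$. Define $V$ by $V_1=0$ and

$$V_i+c_{ij}=V_j+c_{ji}\qquad\text{on each edge of the tree.} \tag{3.6}$$

By (3.3), $V_i\to\mathcal E_i$ as $a\to0$, so $1$ is the unique minimizer of $V$ for small $a$.

Let $\widetilde H_{ij}$ be the largest of the values (3.6) on the tree path from $i$ to $j$. It tends to $H_{ij}$. By Lemma 3.9, $V_i+c_{ij}>\widetilde H_{ij}$ for small $a$ whenever $(i,j)$ is not an edge. So any step can be replaced by a tree path in the definition of $\Gamma$. Hence $\Gamma=\widetilde H$, and $V$ is a potential.

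For $j\notin\{1,j_*\}$, condition (G2) and continuity give $V_j/(\Gamma_{j1}-V_j)>\alpha_0$. For $j=j_*$, put $\sigma=\sum_{e\ne e_*}\chi_e(\omega)$. The number $V_j$ is the sum of $c_{kl}-c_{lk}$ over the steps $(k,l)$ of the tree path from $1$ to $j$. The cost of $e_*$ enters this sum with a minus sign. It does not enter any of the values $V_k+c_{kl}$ along the path. Therefore

$$V_j\ge\mathcal E_j+a\big(\chi_{e_*}(\omega)-\sigma\big)+o(a),\qquad\Gamma_{j1}\le H_{j1}+a\sigma+o(a).$$

By (G3) and $\mathcal E_j<H_{j1}$, we obtain $V_j/\Gamma_{j1}>\mathcal E_j/H_{j1}$ for small $a$. Thus $\alpha(V)>\alpha_0$, and Theorem 3.7 applies.

(b) Critical points and compact arcs of their unstable branches vary continuously under $C^2$ perturbations. So (G1), (G2) and the tree are stable. Each $\chi_e(\omega)$ is continuous, because the part of its integral outside a long arc is bounded by the small energy change there. This proves openness.

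For density, small bumps that are constant near the critical points make the critical values distinct and ensure (G2). Suppose that a branch does not converge to a minimizer. Add a function that is supported near a short arc of this branch and vanishes on it. Its gradient along the arc can be any normal field supported in the arc. Such perturbations therefore move the continuation of the branch onto a neighborhood in a transversal section. The basins are dense in that section, so an arbitrarily small perturbation sends the branch to a minimizer. Finitely many such steps give (G1).

It remains to obtain (G3). Each derivative of $|\dot\gamma_e|^2$ is bounded by a multiple of $|\dot\gamma_e|^2$. Hence every $\chi_e(\omega)$ decreases faster than any power of $\omega$.

We may assume $m\ge2$. Choose a compact arc of $\gamma_{e_*}$, and a smooth cutoff $\zeta$ that equals one near this arc and vanishes near the other branches and the critical points. Let $h\in C^m\setminus C^{m+1}$ have small $C^m$ norm and support inside the energy range of the arc. Replace $\mathcal E$ by $\mathcal E+\zeta\,h(\mathcal E)$.

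The other branches do not change, and $\gamma_{e_*}$ traces the same curve. Its squared speed becomes $(1+h'(\mathcal E))^2|\nabla\mathcal E|^2$. Along the arc, the old energy $\mathcal E$ is a $C^m$ diffeomorphism of the new time, whereas $h'\notin C^m$. So the squared speed is not smooth, and the new $\chi_{e_*}$ is not rapidly decreasing. Thus (G3) holds at some $\omega$. By continuity, it still holds after $h$ is mollified slightly. □

### 3.4. THE OPTIMAL RATE FOR TWO WELLS

In this section we make one more assumption.

**(A3)** The energy has exactly three critical points.

These are $z_1$, $z_2$ and a saddle of index one. The stable manifold $\Sigma$ of the saddle is the complement of $B_1\cup B_2$ and the boundary of each basin. Write $c_1=c_{12}$ and $c_2=c_{21}$, and put

$$R=\sup_{\theta}\frac{c_1(\theta)}{c_2(\theta)}, \tag{3.7}$$

the supremum being over all bursts.

THEOREM 3.11. *Under* (A1)–(A3), *we have $1+\alpha_0\le R<\infty$ and*

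$$\lim_{t\to\infty}\frac{-\ln e^*(t)}{\ln t}=R-1.$$

*For every $\alpha<R-1$, some restart schedule has error at most $t^{-\alpha}$ for all large $t$.*

A general schedule need not split into separate bursts. The next two lemmas localize its transitions in time. In the first, it is essential that $\eta$ does not depend on the length of the burst.

LEMMA 3.12. *Given $M,\epsilon>0$, there is $\eta\in(0,1)$ with the following property. Let $\theta$ be an $M$-cold burst. If a controlled path of cost $J\le3$ starts within $\eta$ of $z_i$ and comes within $2\eta$ of $\Sigma$, then $c_i(\theta)\le J+\epsilon$.*

*Proof.* On each interval $[k,k+1]$ we have $\int\theta|p|\le\sqrt{12M}$. By (A1)(a), all paths of cost at most 3 that start within distance 1 of $z_i$ lie in a ball $\mathcal K$ depending only on $M$.

Put $d(x)=\operatorname{dist}(x,\Sigma)$. A bounded part of $\Sigma$ flows into any neighborhood of the saddle in bounded time, and there $\Sigma$ repels exponentially. So there are $L_1$ and a small $\rho_0$ such that

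$$d(\varphi_{L_1}(x))\ge2d(x)\qquad\text{for }x\in\mathcal K,\ d(x)\le\rho_0.$$

Since $\Sigma$ is invariant, $d$ changes along an orbit by a factor at most $\Lambda=e^{KL_1}$ within time $L_1$. Put $\rho_k=\rho_0(2\Lambda)^{-k}$ and $\eta=\rho_m/2$, where the integer $m$ is chosen below.

Stop the path $\phi$ when it first reaches $d=2\eta$. Let $s_k$ be its last time at $d=\rho_k$. For some $k<m$, the cost on $[s_k,s_{k+1}]$ is at most $3/m$. Put $I=[s_k,\min(s_{k+1},s_k+L_1)]$, and compare $\phi$ with the orbit from $\phi(s_k)$ at the right end of $I$.

- If $I$ has length $L_1$, the orbit has $d\ge2\rho_k$, and the path has $d\le\rho_k$.
- Otherwise the orbit has $d\ge\rho_k/\Lambda$, and the path has $d=\rho_k/(2\Lambda)$.

In both cases, (3.1) gives $\rho_k^2\le K\theta(I)/m$. The orbit ends within $\Lambda\rho_k$ of $\Sigma$. By Lemma 3.1, we can therefore go from $\phi(s_k)$ to $\Sigma$ during $I$ at cost at most $K\rho_k^2/\theta(I)\le K/m$. From then on we use no control.

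Apply the same argument to the start of the path, in reversed time and with $|x-z_i|$ in place of $d(x)$. This is possible because $z_i$ repels the reversed flow. It replaces the initial part by a rest at $z_i$ and a connection of cost at most $K/m$. For small $\rho_0$, the two modifications occur at disjoint times. Choose $m$ with $2K/m\le\epsilon$. □

LEMMA 3.13. *Given $M>0$ and $0<\epsilon<1/4$, there are balls $U_i$ centered at $z_i$, compact sets $D_i\subset B_i$, and an integer $L$ with the following property for large $t$.*

*Let $\theta=\ell T$ be $M$-cold after an integer $k'$. Let $c_i(k)$ be the value of $c_i$ for the burst $\theta(k+\cdot)$ on $[0,L]$, with $c_i(k)=\infty$ if its mass is zero. If $v(k')\in U_i$, then $v$ leaves $D_i$ during $[k',2t]$ with probability at most*

$$t^{3\epsilon}\sum_{k\ge k'}t^{-c_i(k)}+t^{-1}.$$

*Proof.* Take $\eta$ and $\mathcal K$ from Lemma 3.12, and let $U_i$ have radius $\eta$. Let $D_i$ consist of the points of $B_i$ that are within distance 1 of $\mathcal K$ and at distance at least $\eta$ from $\Sigma$.

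All orbits from $D_i$ are within $\eta/2$ of $z_i$ after a common integer time. By (3.1) and Lemma 3.2(a), the process started in $D_i$ is then in $U_i$, except with probability $t^{-c}$. By the Markov property, we can choose $L$ so that the probability of being in $D_i\setminus U_i$ at $L$ given consecutive integer times is at most $t^{-3}$.

Apart from these events, an exit from $D_i$ occurs within time $L$ of an integer $k$ with $v(k)\in U_i$. Put $J=\min\{c_i(k)-2\epsilon,3\}$. By Lemma 3.12, no path from $U_i$ of cost at most $J$ comes within $2\eta$ of $\Sigma$ during $[k,k+L]$. By Lemma 3.2(a), such an exit has probability at most $t^{\epsilon-J}$. Sum over $k\le2t$. □

*Proof of Theorem 3.11.* Condition (G1) is automatic here, and Lemma 3.9 gives $R\ge H_{12}/(H_{12}-\mathcal E_2)=1+\alpha_0$. If $c_1(\theta)>c_2(\theta)$, then $V=(0,c_1-c_2)$ is a potential with $\alpha(V)=c_1/c_2-1$. So Theorem 3.7 attains every exponent below $R-1$. By Theorem 3.4(a), $R<\infty$.

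We turn to the lower bound for an arbitrary schedule. Take $M=K_0/(R-1)$, with $K_0$ as in (3.2). Let $0<\epsilon<\min\{1/4,\kappa/(5M)\}$, and use the notation of Lemma 3.13. For $k\ge k_M$, put

$$\pi_k=t^{-\min\{c_1(k),c_2(k)\}},\qquad S(k)=\sum_{l\ge k}\pi_l.$$

By Lemma 3.3(a) and (3.7),

$$\pi_k\le t^{-5\epsilon},\qquad t^{-c_1(k)}\ge\pi_k^R. \tag{3.8}$$

There is no noise after time $t$. Hence $\pi_k=0$ for $k\ge t$, and $v(2t)\in B_2$ implies $v(t)\in B_2$.

If $S(k_M)\le t^{-4\epsilon}$, then (3.2) and Lemma 3.13 show that the error is at least $ct^{1-R}$. Otherwise, by (3.8), there is $k'\ge k_M$ with

$$t^{-4\epsilon}<S(k')\le2t^{-4\epsilon}. \tag{3.9}$$

By Lemma 3.13, a process that is in $U_i$ at an integer time after $k'$ stays in $D_i$ until time $2t$ with probability at least $1/2$.

Call $k\ge k'$ *active* if $\pi_k\ge t^{-2}$. The other indices contribute $O(t^{-1})$ to $S(k')$. For active $k$, we have $c_1(k)\le2R$, and Lemma 3.3(a) shows that $[k,k+L]$ has mass at least $\kappa/2$. We claim that there is an integer $L'\ge L$, independent of $t$ and of the schedule, such that the following statements hold for active $k$.

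(i) $P(v(k+L')\in U_1\cup U_2)\ge ct^{-\epsilon}$.

(ii) From any point of $D_1$ at time $k-L'$, the process is in $U_2$ at time $k+L'$ with probability at least $ct^{-\epsilon}\pi_k^R$.

For (i), note that $v(k)$ is in a fixed ball with probability at least $1/2$. For any $\eta'>0$, the image of this ball under $\varphi_L$ lies within $\eta'$ of a compact subset of $B_1\cup B_2$. For small $\eta'$, Lemma 3.1 reaches this subset at cost at most $\epsilon$. From there, orbits come close to $z_1$ or $z_2$ in bounded time. Apply Lemma 3.2(b).

For (ii), follow the orbit until time $k$. If $L'$ is large, it is then as close to $z_1$ as we wish. Take a nearly optimal path for $c_1(k)$. Its cost is bounded, so it ends in a fixed bounded part of $\overline{B_2}$. By Lemma 3.1, we can attach its start to the orbit and move its end into a fixed compact subset of $B_2$, at total cost at most $c_1(k)+\epsilon$. Continue along an orbit toward $z_2$, and apply Lemma 3.2(b) and (3.8).

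Let $k_0$ be the first active index, and use (i) at $k_0$. If $v(k_0+L')\in U_2$, the conditional error is at least $1/2$. It remains to treat $v(k_0+L')\in U_1$.

The active indices below $k_0+2L'$ contribute at most $2L't^{-5\epsilon}$ to $S(k')$. By (3.9), some residue class $\mathcal A$ modulo $2L'$ of the remaining active indices has $\sum_{k\in\mathcal A}\pi_k\ge ct^{-4\epsilon}$.

For $k\in\mathcal A$, consider the event that $v$ stays in $D_1$ during $[k_0+L',k-L']$, is in $U_2$ at time $k+L'$, and then stays in $D_2$ until time $2t$. These events are disjoint. By (ii), each has conditional probability at least $ct^{-\epsilon}\pi_k^R$. Since $|\mathcal A|\le t+1$, Hölder's inequality gives

$$P(v(t)\notin B_1)\ge ct^{-2\epsilon}\sum_{k\in\mathcal A}\pi_k^R\ge ct^{-2\epsilon}\,t^{1-R}\Big(\sum_{k\in\mathcal A}\pi_k\Big)^R\ge c\,t^{1-R-(4R+2)\epsilon}.$$

Let $\epsilon\to0$. □

## 4. Modifications and extensions

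### 4.1. OTHER ACTIVATION FUNCTIONS

Let $f$ be smooth, positive, and constant outside a bounded interval. Put $y_\beta=\int_0^{v_\beta}f^{-1/2}$ and $\widetilde{\mathcal E}(y)=\mathcal E(v)$.

THEOREM 4.1. *Suppose that $\widetilde{\mathcal E}$ satisfies* (A1) *and that* (A2) *holds. Then Theorems 3.4, 3.7, 3.10 and 3.11 hold for* (1.1), *with the basins, costs and further conditions referring to $\widetilde{\mathcal E}$.*

*Proof.* By Itô's formula, $y$ solves (2.1) for $\widetilde{\mathcal E}$ with the additional drift $T\nabla\ln F$, where $F(y)=\prod_\beta\sqrt{f(v_\beta)}$. The field $\nabla\ln F$ is bounded and Lipschitz, so the moment, density and coupling bounds persist. In Lemmas 3.2(a) and 3.3(b), this drift adds only $O(1/\ell)$ to the noise.

By Girsanov's theorem and Hölder's inequality, Lemma 3.2(b) holds with $ct^{-(1+\epsilon)J}$ for every $\epsilon>0$. It is applied only to bounded costs, so no exponent changes. In the proof of Theorem 3.4(b), multiply both comparison functions by $F$. □

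### 4.2. THE DIGITAL RECURSION

The digital network corresponding to (2.1) is

$$v_{k+1}=v_k-\varepsilon\nabla\mathcal E(v_k)+\sqrt{2\varepsilon T(\varepsilon k)}\,W_k,$$

where the $W_k$ are i.i.d. with mean zero and identity covariance. Fix $t$ and a piecewise continuous schedule, such as that of Theorem 3.10. As $\varepsilon\to0$, the iterate $v_{\lfloor t/\varepsilon\rfloor}$ converges in law to $v(t)$. The limit has a density and $\partial B_1$ is a null set, so the errors converge.

Our bounds for such schedules therefore apply to the digital network when first $\varepsilon\to0$ and then $t\to\infty$. We do not claim them for a fixed step size.

## 5. Examples

### 5.1. AN ARBITRARILY LARGE GAIN

Assume (A3), and take the burst $\theta=k$ on $[0,1/k]$. On paths of bounded cost, the drift contributes a displacement $O(1/k)$. Hence $c_i(\theta)\to\operatorname{dist}(z_i,\Sigma)^2/4$ as $k\to\infty$, and

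$$R\ge\frac{\operatorname{dist}(z_1,\Sigma)^2}{\operatorname{dist}(z_2,\Sigma)^2}.$$

On the line, the positions of the three critical points can be chosen independently of their energies. So $R$ can be arbitrarily large while $\alpha_0$ is fixed.

For instance, put the minima at $3$ and $-1$, with energies $0$ and $0.01$, and the saddle at $0$, with energy $1.01$. Every nonincreasing schedule has error at least $t^{-0.01-o(1)}$. Periodic restart attains every exponent below $8$.

The same bursts can mislead. If $z_2$ is farther from $\Sigma$ than $z_1$ is, then Theorem 3.7 gives a restart schedule that ends in the wrong well with probability tending to one. A similar preference for wide wells is known for Lévy noise (Pavlyukevich, 2007).

### 5.2. NO GAIN FROM ANY SCHEDULE

Let $\psi$ be a smooth even function on $\mathbb R$ that satisfies (A1)(a) and (A1)(b), has critical points only at $0$ and $\pm1$, and equals $-x^2/2$ near $0$. For $\lambda>1$, define, up to an additive constant,

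$$\mathcal E(x)=\psi(x)\quad(x\le0),\qquad\mathcal E(x)=\lambda^2\psi(x/\lambda)\quad(x\ge0).$$

This energy is smooth, and $\alpha_0=\lambda^2-1$. The map $(\phi,p)\mapsto(-\lambda\phi,-\lambda p)$ is a bijection between the controlled paths in the two half-lines. Thus $c_1(\theta)=\lambda^2c_2(\theta)$ for every burst, and Theorem 3.11 gives $e^*(t)=t^{-\alpha_0+o(1)}$.

So for every value of $\alpha_0$ there is an energy on which no schedule exceeds Catoni's exponent. In particular, the conclusion of Theorem 3.10(a) cannot be extended to all energies.

## 6. Conclusion

For the analog network on $\mathbb R^r$ with bounded temperature, periodic restart generically improves on every nonincreasing schedule, although the error remains polynomial. For two minima and one saddle, (3.7) gives the exact limit of the improvement, and no other schedule has a better exponent than restart.

The schedules depend on the energy, and the gain in Theorem 3.10 may be small. We have not found the optimal exponent for more than two wells. There, different bursts might usefully be combined on several time scales. We have also not treated the network on the hypercube, where $f$ vanishes on the boundary and relaxation can be slow.
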